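# Sharp Exponential Bounds for Optimizing Increasing Star-shaped Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of optimizing, within a factor $\alpha>1$, an increasing function of $n$ variables that is star-shaped with respect to infinity (an ISSI function). Put $c=\alpha/(\alpha-1)$. Random search with $\lceil c^n\rceil$ trials maximizes any such function over any compact convex subset of $\mathbb R^n_+$ with probability above $1/2$. The base $c$ is optimal for methods that use function values. Under the randomized Strong Exponential Time Hypothesis it remains optimal when the objective is an explicit minimum of max-type functions and the feasible set is a product of simplices. Minimization over the unit simplex takes $\Theta(c^n)$ evaluations, but minimization over polytopes admits no base depending on $\alpha$ alone. For both problems over the powers of a fixed rational polytope, the optimal base equals a fractional covering number of the polytope, wherever that number is continuous in $\alpha$. For explicit objectives the last two statements assume the same hypothesis.

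**Key words:** Abstract convexity, Global optimization, Increasing function, Computational complexity

## 1. Introduction

A method of global optimization is usually designed for a class of functions with some special property, in the hope that the property will make the search shorter. To see whether this hope is justified, one needs to know the least cost at which any method can solve the problems of the class.

In this paper we consider this question for ISSI functions. Rubinov and Andramonov [17] showed that these functions are abstract convex with respect to truncated min-type functions. On this basis they proposed a cutting method, related to the cutting angle method [1]. Each of its iterations minimizes a maximum of such functions over a convex set. They proved convergence under a bound on the slopes, observed that the cost of this subproblem grows exponentially with the dimension, and described maximization as similar. It is natural to ask how fast the cost must grow at a given accuracy, and whether the explicit form of the subproblem helps.

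Several related estimates are known. Mittal and Schulz [13] gave an approximation scheme for minimizing functions of this kind in fixed dimension. It uses approximate Pareto sets (see [15, 3]), and its cost depends on the range of the variables. The classical lower bounds for Lipschitz optimization [14] concern functions given by an oracle. For monotone subset problems, Esmer et al. [5, 6] found optimal exponential bases as functions of the approximation ratio, again with lower bounds in oracle models. The Strong Exponential Time Hypothesis (SETH, see [10]) gives a tight exponent for approximating small dominating sets [11], but that exponent does not depend on the ratio. We know of no earlier result in which SETH yields an exact base that varies with the ratio.

We show that the optimal base for maximization over compact convex sets is $\alpha/(\alpha-1)$ (Theorem 8.1). It is attained by uniform random search. For objectives given by their values, the lower bound is unconditional. Under randomized SETH it holds for the explicit subproblem as well, so no way of solving the subproblem has a better worst-case base than random search. Minimization has the same base on the unit simplex, for objectives given by their values. On general convex sets it behaves differently: the base grows with the logarithm of the range of the variables (Theorem 8.2).

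The main step is Theorem 7.1. For every rational polytope $K$, it shows under SETH that the explicit subproblem over $K^r$ is as hard, in its exponential rate, as the problem with an unknown objective. The reduction must create a constant gap while losing only an arbitrarily small part of the exponent. We achieve this by a construction in which each block of variables receives a short list of values, and local tests on the lists force a global solution. Satisfiability by lists was studied in [2, 8]. The use of rows and columns comes from the decoding of tensor codes [7, 9].

## 2. Preliminaries

Inequalities between vectors are coordinate-wise. A vector is called *positive* if all its coordinates are positive.

DEFINITION 2.1. A function $f:\mathbb R^n_+\to\mathbb R_+$ is called *ISSI* if it is increasing and $f(\mu x)\le\mu f(x)$ for all $x$ and all $\mu\ge1$.

Every increasing function that is positively homogeneous of degree one is ISSI. Examples are the min-type and max-type functions
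$$\langle l,x\rangle^-=\min_{i:\,l_i>0}l_ix_i,\qquad \langle l,x\rangle^+=\max_i l_ix_i\qquad(l\in\mathbb R^n_+,\ l\ne0).$$
An ISSI function is a supremum of continuous functions [17, Section 6], so it attains its minimum on a compact set.

All feasible sets are compact convex subsets of $\mathbb R^n_+$ containing a positive vector. The last requirement is harmless, since coordinates that vanish on the whole set can be deleted. It implies that positive vectors are dense in the set.

DEFINITION 2.2. Let $\alpha>1$. A point $y\in X$ is an *$\alpha$-solution* of the minimization problem if $f(y)\le\alpha\min_Xf$, and of the maximization problem if $\alpha f(y)\ge\sup_Xf$.

We use two models. In the *value model* a method knows $X$, evaluates $f$ at adaptively chosen points of $\mathbb R^n_+$, and returns a point of $X$. It may be randomized, and only evaluations are counted. The explicit subgradients and supergradients of [17, Section 6] are computed from values, so they are available in this model.

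In the *explicit model* the input contains rational vectors $l^1,\dots,l^k$, and we count running time. The problems are
$$\max_{j\le k}\langle l^j,x\rangle^-\longrightarrow\min\quad\text{subject to }x\in X,\tag{1}$$
$$\min_{j\le k}\langle l^j,x\rangle^+\longrightarrow\max\quad\text{subject to }x\in X.\tag{2}$$
Both objectives are ISSI. Problem (1) has the form of subproblem (18) in [17], with truncation constants large enough to be inactive. Problem (2) is its counterpart for maximization.

From now on SETH means the following statement: *for every $\varepsilon>0$ there is $w$ such that no bounded-error randomized algorithm decides the satisfiability of CNF formulas with $m$ variables and at most $w$ literals per clause in time $O(2^{(1-\varepsilon)m})$.* Our reduction is deterministic, so the deterministic form of SETH suffices for lower bounds on deterministic algorithms.

Throughout, $c=\alpha/(\alpha-1)$ and $\Delta_n=\{x\in\mathbb R^n_+:\sum_ix_i=1\}$.

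## 3. Covering numbers

DEFINITION 3.1. For minimization, we say that $y$ *$\alpha$-covers* $x$ if $y\le\alpha x$. For maximization, we say so if $x\le\alpha y$. For a probability measure $P$ on $X$ put
$$\omega(P,\alpha)=\sup_{y\in X}P\{x: y\text{ $\alpha$-covers }x\}.$$
The *fractional covering number* of $X$ is
$$N(X,\alpha)=\sup_P 1/\omega(P,\alpha),$$
where $P$ runs over finitely supported measures. We write $N^-$ for minimization and $N^+$ for maximization. Statements without a superscript hold for both.

If $y$ $\alpha$-covers $x$ and $f$ is ISSI, then $f(y)\le\alpha f(x)$ in the first case and $f(x)\le\alpha f(y)$ in the second. Hence a finite subset of $X$ that $\alpha$-covers every point of $X$ contains an $\alpha$-solution for every ISSI function.

PROPOSITION 3.1.

1. *$N(X,\alpha)\ge1/\omega(P,\alpha)$ for every Borel probability measure $P$ on $X$.*
2. *If a random point of $X$ $\alpha$-covers each fixed $x\in X$ with probability at least $q$, then $N(X,\alpha)\le1/q$.*
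3. *$N(K^r,\alpha)\ge N(K,\alpha)^r$.*

*Proof:* The covered sets are orthants, and empirical measures converge to $P$ uniformly on orthants almost surely [18]. This gives (1). Averaging over the random point gives $\omega(P,\alpha)\ge q$ for every finitely supported $P$, which is (2). Product measures give (3). □

LEMMA 3.1. *Let $0<M<N(X,\alpha)$. There are a rational $\beta>\alpha$ and a measure $P$, supported on finitely many positive points of $X$, with $\omega(P,\beta)<1/M$. If $X$ is a rational polytope, these points can be taken rational.*

*Proof:* Take a finitely supported $P$ with $\omega(P,\alpha)<1/M$. Approximate its support points by positive points of $X$, rational in the second case, and let $\beta\downarrow\alpha$. Suppose that, along a subsequence, a fixed subset of the moved points is $\beta$-covered by a single point of $X$. By compactness, the corresponding original points are $\alpha$-covered by a single point. There are finitely many subsets, so the required inequality eventually holds. □

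THEOREM 3.1. *Suppose that a method in the value model makes at most $q$ evaluations and, for every ISSI function, returns an $\alpha$-solution over $X$ with probability at least $1/2$. Then $q+1\ge N(X,\alpha)/2$.*

*Proof:* Take $M$, $\beta$ and $P$ as in Lemma 3.1, and let $v$ be a point of the support of $P$.

For minimization we may assume $0\notin X$, since otherwise $N^-=1$. Put
$$f_0(x)=\max\{s\ge0: sy\le x\text{ for some }y\in X\},\qquad f_v(x)=\min\Big\{f_0(x),\ \beta^{-1}\max_i \frac{x_i}{v_i}\Big\}.$$
For maximization put
$$f_0(x)=\min\{s\ge0: x\le sy\text{ for some }y\in X\},\qquad f_v(x)=\max\Big\{f_0(x),\ \beta\min_i \frac{x_i}{v_i}\Big\}.$$
These functions are finite, increasing and positively homogeneous. Let $y(x)\in X$ attain the extremum in the definition of $f_0(x)$. If $f_v(x)\ne f_0(x)$, then $f_0(x)>0$, and the definitions show that $y(x)$ $\beta$-covers $v$.

Every $\alpha$-solution $x$ for $f_v$ satisfies $f_v(x)\ne f_0(x)$. Indeed, for minimization $f_v(x)\le\alpha f_v(v)\le\alpha/\beta<1\le f_0(x)$. For maximization $f_v(x)\ge\beta/\alpha>1\ge f_0(x)$.

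Fix the random choices of the method and run it on $f_0$. Its queries and its output form a set of at most $q+1$ points. If $f_v=f_0$ at all of them, then the run on $f_v$ is the same, and it fails. So success on $f_v$ implies that one of the corresponding points $y(x)$ $\beta$-covers $v$. Averaging over $v$ and the random choices gives $1/2\le(q+1)/M$. Now let $M\uparrow N(X,\alpha)$. □

## 4. Covering numbers of some polytopes

Put $t=1/\alpha$ and $\lambda=1-t=1/c$. We define a random point $v$ of $\Delta_n$. Include each index in a set $S$ independently with probability $t$, conditionally on $S\ne\emptyset$. Then choose $v$ uniformly on the face of $\Delta_n$ spanned by the unit vectors indexed by $S$. This is a normalized form of the input distribution that achieves the capacity of the channel with additive exponential noise [19].

LEMMA 4.1. *For $n\ge2$ and every $x\in\Delta_n$,*
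$$t\lambda^{n-1}\le\Pr(tv\le x)\le e\alpha n\,\lambda^{n-1}.$$

*Proof:* For nonempty $S$ write $x(S)=\sum_{i\in S}x_i$. Let $p_S(t)$ be the probability that $tu\le x$ for a uniform point $u$ of the face $S$. We first show that, for all $t\in(0,1)$ and $\lambda=1-t$,
$$\sum_{S:\,x(S)>t}\Big(\frac t\lambda\Big)^{|S|-1}p_S(t)\,\frac{x(S)-t}{\lambda}=1.\tag{3}$$

Let $\xi_1,\dots,\xi_n$ be independent standard exponential variables. There is a unique $\rho>0$ with $\sum_i(x_i-\rho\xi_i)_+=t$. Call $\{i:x_i>\rho\xi_i\}$ the active set. Fix $S$ with $d=x(S)-t>0$. Put $\Gamma=\sum_{i\in S}\xi_i$ and $u=(\xi_i/\Gamma)_{i\in S}$. The set $S$ is active exactly when
$$d\,u_i<x_i\quad(i\in S),\qquad\qquad \xi_i\ge x_i\Gamma/d\quad(i\notin S).$$
The point $u$ is uniform on the face and independent of $\Gamma$, so these two conditions are independent.

The reflection $z\mapsto(x_i)_{i\in S}-z$ exchanges the sections of the box $\prod_{i\in S}[0,x_i]$ with coordinate sums $d$ and $t$. Therefore the first condition has probability $(t/d)^{|S|-1}p_S(t)$. Since $1-x(S)=\lambda-d$, the second has probability
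$$\mathbb E\,e^{-\Gamma(\lambda-d)/d}=(d/\lambda)^{|S|}.$$
Multiplying these probabilities and summing over $S$ proves (3).

Put $G=\sum_{S\neq\emptyset}(t/\lambda)^{|S|-1}p_S(t)$. Since $x(S)-t\le\lambda$, identity (3) gives $G\ge1$. For an upper bound, define $t'<t$ by
$$\frac{t'}{1-t'}=\Big(1-\frac1n\Big)\frac t\lambda.$$
Then $(t-t')/(1-t')=t/n$. We have $p_S(t')\ge p_S(t)$, and $p_S(t)>0$ implies $x(S)\ge t$. Thus (3) at $t'$ gives
$$1\ge(1-1/n)^{n-1}\,\frac tn\,G\ge\frac{tG}{en}.$$
Finally, $\Pr(tv\le x)=t\lambda^{n-1}G/(1-\lambda^n)$ and $t\le1-\lambda^n\le1$. Both bounds follow. □

COROLLARY 4.1. *For $n\ge2$,*
$$c^{n-1}\le N^-(\Delta_n,\alpha)\le\alpha c^{n-1},\qquad N^+(\Delta_n,\alpha)\ge\frac{c^{n-1}}{e\alpha n}.$$

*Proof:* For minimization, a point $y$ covers the set $ty+\lambda\Delta_n$, whose uniform measure is $\lambda^{n-1}$. The point $v$ covers each $x$ with probability at least $t\lambda^{n-1}$. For maximization, $y$ covers $v$ exactly when $tv\le y$. Apply Lemma 4.1 and Proposition 3.1. □

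EXAMPLE 4.1. Let $J\ge1$ be an integer. Among the vectors $a\in\{0,\dots,J\}^b$, take a largest class with a common coordinate sum $\sigma$. It has at least $(J+1)^b/(bJ+1)$ elements. Let $K\subset[1,\alpha^J]^b$ be the convex hull of the corresponding points $(\alpha^{a_1},\dots,\alpha^{a_b})$.

By concavity, $\sum_i\log_\alpha y_i\ge\sigma$ on $K$. Suppose that $y\in K$ covers the point given by $a$, in the sense of minimization. Then $a\ge a^0$, where $a^0_i=\lceil\log_\alpha y_i\rceil-1$. The coordinate sum of $a-a^0$ is determined by $y$ and is at most $b$. Hence $y$ covers at most $\binom{2b-1}{b-1}<4^b$ of these points, and
$$N^-(K,\alpha)\ge\frac1{bJ+1}\Big(\frac{J+1}4\Big)^b.\tag{4}$$

## 5. Algorithms

Let $D=\{z\in\mathbb R^n_+:z\le x\text{ for some }x\in X\}$. This is a convex body.

ALGORITHM 1. Method of maximizing an ISSI function

- Step 1. Draw $\lceil c^n\rceil$ independent uniform points $z$ of $D$.
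- Step 2. For each of them find $y\in X$ with $y\ge z$, and evaluate $f(y)$.
- Step 3. Return the best point $y$.

The analysis uses the homothety argument familiar from random search for convex programs (see [16]). Here it needs no concavity of $f$.

THEOREM 5.1. *For every ISSI function, Algorithm 1 returns an $\alpha$-solution of the maximization problem with probability at least $1-1/e$.*

*Proof:* Choose a maximizing sequence $x^j\to x^*$ in $X$. Since $1/\alpha+1/c=1$, the set $D^*=x^*/\alpha+D/c$ lies in $D$. Its volume is $c^{-n}\operatorname{vol}D$. If $z$ is interior to $D^*$, then $\alpha z\ge x^j$ for large $j$, and therefore
$$\alpha f(y)\ge\alpha f(z)\ge f(\alpha z)\ge f(x^j).$$
Thus each trial succeeds with probability at least $c^{-n}$. □

REMARK 5.1. For a rational polytope $X$, a trial takes polynomial time. Membership in $D$ and Step 2 are linear programs. After dividing each coordinate by its maximum on $X$, we have $[0,1/n]^n\subset D\subset[0,1]^n$. A convex body with such bounds and a membership test can be sampled within total variation distance $\zeta$ in time polynomial in $n$ and $\log(1/\zeta)$, up to an exponentially small rounding error [4, 12]. We take $\zeta=c^{-n}/8$ and discard points outside $D$.

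Rounding is harmless. For $n\ge2$, the set
$$\frac{x^*}\alpha+\frac{(1,\dots,1)}{2cn^2}+\Big(1-\frac1n\Big)\frac Dc$$
has relative volume at least $c^{-n}/4$, and it stays inside $D^*$ under coordinate errors of size $1/(2cn^2)$. So eight times as many trials suffice.

On powers of a fixed polytope, both problems can be solved deterministically.

THEOREM 5.2. *Let $K$ be a rational polytope. Then $N(K,\alpha)$ is finite. For every $\beta>\alpha$ and $M>N(K,\alpha)$, one can list $O(M^r)$ rational points of $K^r$ that $\beta$-cover every point of $K^r$, in time polynomial in $r$ per point.*

*Proof:* For every $\kappa>1$, some finite set $F$ of rational points of $K$ $\kappa$-covers every point of $K$. To obtain it, write a point as a convex combination of the vertices, round the weights to a fine grid, and normalize. Round down for minimization and up for maximization. In particular, $N=N(K,\alpha)$ is finite.

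Increasing $\alpha$ slightly, we may assume it is rational. Take $\kappa=\beta/\alpha$. Apply the minimax theorem to the finite game in which one player chooses a point of $F$ and the other a subset of $F$ that is $\alpha$-covered by one point of $K$. It gives a finitely supported distribution $Q$ on $K$ that $\alpha$-covers each point of $F$ with probability at least $1/N$. Its support can be taken rational, since the points covering a given subset form a rational polytope.

The product $Q^g$ covers each point of $F^g$ with probability at least $N^{-g}$. By the union bound, some $\lfloor gN^g\ln|F|\rfloor+1$ points $\alpha$-cover all of $F^g$, and hence $\beta$-cover $K^g$. Fix $g$ so large that this number is at most $M^g$. List the product of $\lceil r/g\rceil$ copies of this set, dropping the surplus factors. □

## 6. Lists and local tests

This section prepares the lower bound for the explicit model. Fix an integer $\ell\ge1$ and a rational $\delta\in(0,1)$. Put $j=\lceil2\ell/\delta\rceil$ and $L=2^j$. Let $B$ be an integer with
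$$\delta B\ge4,\qquad 2^B\ge4\ell^{\,j+1},\tag{5}$$
and put $A=\mathbb F_2^B$. We call the elements of $A$ *symbols* and the elements of $A^s$ *words*. Constants in $O(\cdot)$ may depend on $\ell$, $\delta$ and $B$.

The following lemma uses the linear independence argument of Zyablov and Pinsker [20].

LEMMA 6.1. *For every $s\ge1$ one can compute, in time $2^{O(s)}$, a linear map $h:A^s\to\mathbb F_2^d$, where $d=\lceil\delta sB\rceil$, with the following properties.*

1. *Distinct words with the same image differ in more than $\delta s/4$ positions.*
2. *If $\Lambda_1,\dots,\Lambda_s\subset A$ have at most $\ell$ elements each, then at most $L$ words of $\Lambda_1\times\dots\times\Lambda_s$ have any given image.*

*Proof:* Choose $h$ uniformly at random, and consider two kinds of bad events.

An event of the first kind is that $h$ vanishes on a given nonzero word with at most $\delta s/4$ nonzero symbols. By (5), the expected number of these events is at most
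$$2^s\,2^{\delta sB/4}\,2^{-d}\le4^{-s}.$$
An event of the second kind is that $h$ is constant on a given tuple of $j+1$ affinely independent words which use at most $\ell$ symbols in each position. There are at most $(2^{B\ell}\ell^{\,j+1})^s$ such tuples. Each event has probability $2^{-dj}\le2^{-2\ell sB}$. So the expected number is again at most $4^{-s}$.

The total expectation is less than one. Choose the $d$ coordinate forms of $h$ successively, keeping the conditional expectation below one. There are $2^{O(s)}$ forms and $2^{O(s)}$ events, so this takes time $2^{O(s)}$. The resulting map has no bad events, which gives (1). The words in (2) then span an affine space of dimension less than $j$, so there are at most $L$ of them. □

Let $\varphi$ be a CNF formula in $s^2B$ variables. Arrange the variables in an $s\times s$ array of *cells*, with $B$ variables in each cell. A truth assignment places a symbol in each cell. Rows and columns of the array are called *lines*.

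DEFINITION 6.1. A *signature* prescribes an element of $\mathbb F_2^d$ for each of the $2s$ lines. A *test* is a nonempty set $U$ of lines. Given a signature, an assignment of symbols to the cells of the lines in $U$ is *admissible* if

- the word on each line of $U$ has the prescribed image under $h$, and
- every clause whose variables all lie in these cells is satisfied.

A *list assignment* gives each cell a set of at most $\ell$ symbols. It *passes* $U$ if some admissible assignment takes each of its symbols from the corresponding list.

THEOREM 6.1. *For every $w$ there is $p$, depending only on $\ell$, $\delta$ and $w$, with the following property. Let $\varphi$ have at most $w$ literals per clause. If, for some signature, a list assignment passes every test with at most $p$ lines, then $\varphi$ is satisfiable.*

*Proof:* Put $\gamma=\delta/4$. Choose $\tau$ with $L^2(1-\gamma)^\tau\le\gamma$, and set
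$$p=\tau+L^\tau w(1+L^2).$$
A *candidate* for a line is a word that takes its symbols from the lists and has the prescribed image. By Lemma 6.1, each line has at most $L$ candidates, and any two of them differ in more than $\gamma s$ positions.

Say that a set $T$ of rows *separates* a column if distinct candidates for that column have distinct restrictions to $T$. If we draw $\tau$ rows independently and uniformly, a given column fails to be separated with probability at most $L^2(1-\gamma)^\tau\le\gamma$. We can therefore fix a set $T$ of at most $\tau$ rows that separates all but at most $\gamma s$ columns.

Any two candidates for a row $i$ then differ in some separated column. Choosing one such column for each pair, we get a set $C_i$ of at most $L^2$ separated columns on which the candidates for row $i$ have distinct restrictions.

An *anchor* is a choice of one candidate for each row of $T$. There are at most $L^\tau$ anchors. Call a candidate $z$ for row $i$ *compatible* with an anchor $\sigma$ if every column in $C_i$ has a candidate that agrees with $\sigma$ on $T$ and with $z$ in row $i$.

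Each row has at most one candidate compatible with $\sigma$. Indeed, $\sigma$ determines the candidates for the separated columns. These determine $z$ on $C_i$, and hence determine $z$. Let $a^\sigma$ be the truth assignment that places the compatible candidate in each row that has one, and zeros in the other rows.

Suppose that $\varphi$ is unsatisfiable. For each anchor $\sigma$, choose a clause violated by $a^\sigma$. Its variables lie in a set $R_\sigma$ of at most $w$ rows. Let $U$ consist of $T$, all rows of all the sets $R_\sigma$, and the columns $C_i$ for these rows. Then $|U|\le p$, so some admissible assignment $a$ for $U$ takes its symbols from the lists.

The word of $a$ on each line of $U$ is a candidate. In particular, the restriction of $a$ to $T$ is an anchor $\sigma$. For $i\in R_\sigma$, the columns of $a$ show that its row $i$ is compatible with $\sigma$. Thus $a$ agrees with $a^\sigma$ on $R_\sigma$ and violates the chosen clause. This contradicts admissibility. □

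## 7. Complexity of the subproblem

Let $K\subset\mathbb R^b_+$ be a fixed rational polytope. We first encode symbols by points of a power of $K$, so that each feasible point covers only a short list of symbols.

LEMMA 7.1. *Let $1<N'<N(K,\alpha)$. There are a rational $\beta>\alpha$ and an integer $\ell$ with the following property. For every $g$, with $B=\lfloor g\log_2N'\rfloor$, there is a map $E:\mathbb F_2^B\to K^g$, with positive rational values, such that each $y\in K^g$ $\beta$-covers $E(a)$ for at most $\ell$ symbols $a$.*

*Proof:* Lemma 3.1 gives $\beta$ and a measure $P$ on $\nu$ positive rational points with $\omega=\omega(P,\beta)<1/N'$. Choose $\ell$ with $2^\nu(N'\omega)^\ell<1$. Draw the points $E(a)$ independently from $P^g$.

In each factor, a point $y$ covers some subset of the support of $P$. So there are at most $2^{\nu g}$ patterns to consider. For a fixed pattern, each $E(a)$ is covered with probability at most $\omega^g$. The probability that at least $\ell$ of these points are covered is at most $(2^B\omega^g)^\ell\le(N'\omega)^{g\ell}$. The sum of these bounds over all patterns is less than one. □

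THEOREM 7.1. *Assume SETH. Let $K\subset\mathbb R^b_+$ be a rational polytope, let $X=K^r$ and $n=br$, and let $\alpha>1$.*

1. *If $1\le M<N^-(K,\alpha)$, no bounded-error algorithm finds $\alpha$-solutions of problem (1) in time $O(M^r)$.*
2. *If $1\le M<N^+(K,\alpha)$, no bounded-error algorithm finds $\alpha$-solutions of problem (2) in time $O(M^r)$.*

*This holds even for inputs of length at most $2^{n^{2/3}}$. Consequently, running time $M^r$ times a polynomial in the input length is also impossible.*

*Proof:* Suppose that such an algorithm exists. Choose $N'$ with $M<N'<N(K,\alpha)$, and a rational $\delta\in(0,1/4)$ with $M\le(N')^{1-4\delta}$. Take $\beta$ and $\ell$ from Lemma 7.1. Fix $g$ so large that $B=\lfloor g\log_2N'\rfloor$ satisfies (5), and fix the map $E$. Then
$$M^g\le2^{(1-4\delta)(B+1)}\le2^{(1-3\delta)B}.\tag{6}$$
Let $\Theta$ be the finite set of all coordinates of the points $E(a)$. None of these choices depends on a formula or on its clause width.

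Fix $w$, and take $p$ from Theorem 6.1. Let $\varphi$ have $m$ variables and at most $w$ literals per clause. Put $s=\lceil\sqrt{m/B}\rceil$ and add unused variables, so that there are $s^2B=m+O(\sqrt m)$ variables. Compute $h$ by Lemma 6.1.

Put $r=gs^2$, and assign one factor $K^g$ of $X=K^r$ to each cell. Applying $E$ cell by cell encodes an assignment $a$ as a vector $E(a)$. Conversely, a point $y\in X$ defines a list assignment: the list of a cell consists of the symbols whose images under $E$ are $\beta$-covered by the part of $y$ in that cell. Each list has at most $\ell$ elements.

From now on we consider only tests with at most $p$ lines. Let $I(U)$ be the set of coordinates belonging to the cells of a test $U$. We go through all signatures, discarding those for which some test has no admissible assignment. The signature of a satisfying assignment is never discarded. For each remaining signature we construct one objective.

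*Minimization.* Say that $\theta\in(\Theta\cup\{0\})^{I(U)}$ *blocks* $U$ if every admissible assignment $a$ has a coordinate $i\in I(U)$ with $E(a)_i\le\theta_i$. Blocking vectors exist, since the constant vector with entries $\max\Theta$ is one. They are nonzero, because admissible assignments exist and $E$ is positive. Put
$$F(x)=\max_{(U,\theta):\ \theta\text{ blocks }U}\ \ \min_{i:\,\theta_i>0}\frac{x_i}{\theta_i}.$$
This is an objective of the form (1).

If $a$ satisfies $\varphi$ and has the current signature, then its restriction to every test is admissible. Hence $F(E(a))\le1$.

Now suppose that $\varphi$ is unsatisfiable, and let $y\in X$. By Theorem 6.1, the list assignment of $y$ fails some test $U$. For $i\in I(U)$, let $\theta_i$ be the largest element of $\Theta$ smaller than $y_i/\beta$, or $0$ if there is none. Every admissible $a$ has a symbol outside its list. It therefore has a coordinate with $y_i>\beta E(a)_i$, and at that coordinate $E(a)_i\le\theta_i$. So $\theta$ blocks $U$, and $F(y)>\beta$.

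Thus $\varphi$ is satisfiable exactly when, for some signature, the $\alpha$-solution $y$ returned by the algorithm satisfies $F(y)\le\beta$.

*Maximization.* Say that $\theta\in(\Theta\cup\{\infty\})^{I(U)}$ blocks $U$ if every admissible $a$ has a coordinate with $E(a)_i\ge\theta_i$. The constant vector with entries $\min\Theta$ is blocking, and every blocking vector has a finite entry. With $1/\infty=0$, put
$$F(x)=\min_{(U,\theta):\ \theta\text{ blocks }U}\ \ \max_{i\in I(U)}\frac{x_i}{\theta_i}.$$
This is an objective of the form (2). A satisfying assignment with the current signature gives $F(E(a))\ge1$.

If $\varphi$ is unsatisfiable, each $y\in X$ fails some test $U$. Let $\theta_i$ be the smallest element of $\Theta$ larger than $\beta y_i$, or $\infty$ if there is none. As before, $\theta$ blocks $U$, and so $F(y)<1/\beta$. Thus $\varphi$ is satisfiable exactly when, for some signature, the returned point satisfies $F(y)\ge1/\beta$.

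*Running time.* There are $s^{O(1)}$ tests, and each involves $O(s)$ cells. All admissible assignments and blocking vectors can therefore be listed in time $2^{O(s)}$. The input so constructed has length $2^{O(\sqrt n)}$, which is at most $2^{n^{2/3}}$ for large $m$. Comparing $F(y)$ with its threshold requires only comparisons of the coordinates of $y$ with fixed rational numbers.

There are $2^{2sd}\le2^{2\delta s^2B+2s}$ signatures. By (6), each call of the algorithm takes time $O(2^{(1-3\delta)s^2B})$. For a randomized algorithm, repeat each call $O(m)$ times and take the majority outcome of the comparison. The total time is
$$2^{(1-\delta)s^2B+O(s)}=2^{(1-\delta)m+O(\sqrt m)}=O\big(2^{(1-\delta/2)m}\big).$$
Since $\delta$ does not depend on $w$, this contradicts SETH.

For the last assertion, a polynomial in $2^{n^{2/3}}$ is absorbed by replacing $M$ with a slightly larger number that is still below $N(K,\alpha)$. □

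COROLLARY 7.1. *Let $K$ be a rational polytope, and let $N(K,\cdot)$ be continuous at $\alpha$. Consider either minimization or maximization over $K^r$. Then $N(K,\alpha)$ is the infimum of the numbers $M\ge1$ for which $O(M^r)$ evaluations suffice to find an $\alpha$-solution with probability at least $1/2$. Under SETH it is also the infimum of those $M\ge 1$ for which the explicit problem can be solved within the factor $\alpha$ in time $M^r$ times a polynomial in the input length.*

*Proof:* For the upper bounds, apply Theorem 5.2 with a ratio slightly below $\alpha$ and with $\beta=\alpha$. The lower bounds follow from Proposition 3.1(3), Theorem 3.1 and Theorem 7.1. □

Since $N(K,\cdot)$ is monotone, the continuity assumption excludes at most countably many ratios.

## 8. Maximization and minimization compared

In this section $\alpha>1$ is a fixed rational number and $n\ge2$. Bounds on evaluations refer to success probability at least $1/2$.

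THEOREM 8.1. *The following statements hold for maximization within the factor $\alpha$.*

1. *For every compact convex $X\subset\mathbb R^n_+$, $\lceil c^n\rceil$ evaluations suffice. For rational polytopes, problem (2) can be solved by a randomized algorithm in time $c^n$ times a polynomial in the input length.*
2. *For $X=\Delta_n$, at least $c^{n-1}/(2e\alpha n)-1$ evaluations are necessary.*
3. *Under SETH, for no $M<c$ can problem (2) be solved in time $M^n$ times a polynomial in the input length, even when $X$ is a product of simplices.*

*Proof:* Part (1) follows from Theorem 5.1 and Remark 5.1. Part (2) follows from Theorem 3.1 and Corollary 4.1. For (3) we may assume $M\ge1$. Choose $b$ with $c^{b-1}/(e\alpha b)>M^b$, and apply Theorem 7.1 to $K=\Delta_b$. □

THEOREM 8.2. *The following statements hold for minimization within the factor $\alpha$.*

1. *For $X=\Delta_n$, $\lceil\alpha c^{n-1}\rceil$ evaluations suffice, and at least $c^{n-1}/2-1$ are necessary.*
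2. *Under SETH, for no $M<c$ can problem (1) over products of simplices be solved in time $M^n$ times a polynomial in the input length.*
3. *For an integer $J\ge1$ and every compact convex $X\subset[1,\alpha^J]^n$, it suffices to solve $J^n$ convex feasibility problems and make at most $J^n$ evaluations. For $M<(J+1)/4$, there are rational polytopes in such boxes on which $O(M^n)$ evaluations do not suffice. Under SETH, problem (1) on these polytopes cannot be solved in time $M^n$ times a polynomial in the input length.*

*Proof:* For (1), evaluate $f$ at independent copies of the point $v$ of Section 4. By Lemma 4.1, each copy covers a fixed minimizer with probability at least $1/(\alpha c^{n-1})$. The lower bound follows from Theorem 3.1 and Corollary 4.1.

For (2), choose $b$ with $c^{b-1}>M^b$, and apply Theorem 7.1 to $\Delta_b$.

For (3), for each $a\in\{1,\dots,J\}^n$ find a point $y\in X$ with $y_i\le\alpha^{a_i}$ for all $i$, if there is one. Every $x\in X$ satisfies $\alpha^{a_i-1}\le x_i\le\alpha^{a_i}$ for some such $a$, and the corresponding $y$ $\alpha$-covers $x$. For the lower bounds, take $K$ from Example 4.1, with $b$ so large that the right side of (4) exceeds $M^b$. Apply Proposition 3.1(3), Theorem 3.1 and Theorem 7.1 to $K^r$. □

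Since $J$ is arbitrary, minimization over polytopes has no base depending on $\alpha$ alone. This holds unconditionally in the value model and under SETH in the explicit model. For maximization, the base $\alpha/(\alpha-1)$ suffices whatever the range of the variables. It equals $2$ for the factor two, and $101$ for the factor $1.01$.

REMARK 8.1. All lower bounds above concern the worst case. In Theorem 8.2(3), the base is determined only within a factor of four. The lower bounds in the explicit model use products of polytopes, because the product structure keeps the list of every cell short. We have not determined the optimal base for problems (1) and (2) over a single simplex.
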